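\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\zr}{z_{\mathrm{ref}}}
\newcommand{\eps}{\varepsilon}

\title{One Contraction Suffices: A Short Proof of Mean-Field\\ Gradient Consistency for PDE Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many actuators steer a partial differential equation (PDE) with one shared policy, the policy gradient should settle as their number grows. This is the main theorem of the CINOC paper of Zanotta et al.\ (2026), whose proof uses energy estimates, parabolic regularity, and two applications of the Aubin--Lions lemma. We give a self-contained proof that uses none of them. The contraction that constructs the state also bounds the gradient error by the quadrature error of a single test function, and that error vanishes by weak convergence. The argument removes the theorem's smallness condition, covers every strongly continuous semigroup, and gives the rate $M^{-1/2}$ for $M$ independently placed agents. We also observe that the gradient in the original proof omits the feedback of the state on the control. The exact derivative of the cost can fail to converge under the original hypotheses, and the same contraction shows that it converges for continuously differentiable policies.
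\end{abstract}

\section{Introduction}

\citet{cinoc} control a PDE with $M$ agents that all evaluate the same neural operator, and they find that a policy trained with one value of $M$ remains useful for others. They support this finding with a consistency theorem: for linear dissipative dynamics and forcing normalized by $1/M$, the policy gradient converges to a mean-field gradient as $M\to\infty$. The result is their Theorem~5.1, stated formally in their Appendix~B. We call it the CINOC theorem.

Their proof is a compactness argument. After constructing the states by Picard iteration, it bounds them in $L^2(0,T;H^1_0)$, bounds their time derivatives in a dual space, extracts a convergent subsequence, and identifies its limit. It then repeats the bounds and the extraction for the adjoints.

None of these steps after the Picard iteration is needed. The mean-field state is almost a fixed point of the $M$-agent Picard map, and an almost fixed point of a contraction is close to the true one.

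\medskip\noindent\textbf{Contributions:}

\smallskip\noindent\textbf{(1) A short proof.}
We derive the CINOC theorem from Banach's fixed point theorem and dominated convergence. The complete argument consists of Lemmas~\ref{lem:stab} and~\ref{lem:weak} and the proof of Theorem~\ref{thm:main}, each a few lines long.

\smallskip\noindent\textbf{(2) A stronger statement.}
The proof uses no smallness condition, dissipativity, analyticity, or density for the limit measure, and it gives an explicit error bound.

\smallskip\noindent\textbf{(3) The scope of the theorem.}
Two examples settle how its statement must be read. A kernel bound that the original proof uses cannot be dropped, and the conclusion does not extend to the exact derivative of the cost without more regularity. We prove that extension under one further hypothesis. The proof in (1) does not depend on this part.

\section{Related Work}

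\noindent\textbf{Mean-Field Control:}
Proving a mean-field limit by a stability estimate goes back at least to \citet{dobrushin}. For controlled particle systems, \citet{fornasier} obtain convergence of optimal controls by $\Gamma$-convergence, and \citet{burger} obtain a rate from stability estimates for states and adjoints. The latter work is the closest to ours in approach, although its state is the particle distribution and ours is a field that the agents force. \citet{bayraktar} derive policy gradients directly for a mean-field problem.

\smallskip\noindent\textbf{Learned Feedback for PDEs:}
\citet{kunisch} train neural feedback laws for semilinear parabolic equations. \citet{stannat} train neural controls for stochastic reaction--diffusion equations through an adjoint formula for the gradient. The sensitivity and adjoint calculus in Appendix~\ref{app:closed} is standard in this literature.

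\smallskip\noindent\textbf{Stability of Fixed Points:}
Our tools are classical. If contractions with a common constant converge pointwise, so do their fixed points \citep{bonsall,nadler}. The weighted norm that makes a Picard map contract on a long interval is due to \citet{bielecki}. It is also known that weakly convergent measures can be tested against vector-valued functions; see \citet[Theorem~5.1]{hable}. We reprove the versions that we use.

\smallskip
The only earlier proof of the CINOC theorem that we know is the original one. From it we keep the Picard map, the separation of state error from measure error, and the final splitting of the gradient. Our contribution is to show that these ingredients suffice, so that the PDE estimates and the compactness arguments can be deleted.

\section{Problem Formulation}
\label{sec:setup}

Let $\Omega\subset\mathbb R^d$ be a bounded domain or its closure, and let $H=L^2(\Omega)$. Fix $T>0$, an initial state $z_0\in H$, and a reference $\zr\in L^2(0,T;H)$. Let $\mathcal A$ generate a strongly continuous semigroup $S$ on $H$, and put $\kappa=\sup_{0\le t\le T}\|S(t)\|<\infty$. This includes the dissipative operators of \citet{cinoc}. For a function of time we write $\|f\|_1=\int_0^T\|f(t)\|\,dt$ and $\|f\|_{\sup}=\sup_t\|f(t)\|$. The forward and backward solution operators
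\[
(Kf)(t)=\int_0^t S(t-s)f(s)\,ds,\qquad (K^*f)(t)=\int_t^T S(s-t)^*f(s)\,ds
\]
map $L^1(0,T;H)$ into $C([0,T];H)$ with norm at most $\kappa$.

The agents follow measurable paths $\xi_1,\dots,\xi_M:[0,T]\to\Omega$, which may depend on $M$. As in the CINOC theorem, the paths are given data and are not differentiated. Let $\mu_{M,t}=\frac1M\sum_i\delta_{\xi_i(t)}$, and let $(\mu_{\infty,t})$ be a measurable family of probability measures on $\Omega$. The shared policy is $\cG_\theta:H\times\Omega\to\mathbb R$ with $\theta\in\mathbb R^k$, and an agent at $y$ acts through the profile $b(\cdot,y)\in H$. For $M\in\mathbb N\cup\{\infty\}$ the forcing is
\[
\cB_M(z)(t)=\int_\Omega b(\cdot,y)\,\cG_\theta(z(t),y)\,d\mu_{M,t}(y).
\]
Replacing $\cG_\theta$ by $\nabla_\theta\cG_\theta$ defines $\nabla_\theta\cB_M(z)$, which takes values in $H^k$. The state, the adjoint, and the policy gradient are
\begin{align}
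z_M&=S(\cdot)z_0+K\cB_M(z_M),\label{eq:state}\\
p_M&=2K^*(z_M-\zr),\label{eq:adjoint}\\
g_M&=\int_0^T\langle p_M,q_M\rangle\,dt\in\mathbb R^k,\qquad q_M=\nabla_\theta\cB_M(z_M),\label{eq:grad}
\end{align}
where the inner product is taken with each component of $q_M$.\footnote{Thus $p_M$ is the mild solution of $-\partial_tp=\mathcal A^*p+2(z_M-\zr)$, $p(T)=0$. The sign of $\mathcal A$ varies between displays in \citet{cinoc}. We follow their definition, in which $\mathcal A$ generates $S$.}

The vectors $g_M$ and $g_\infty$ are those that \citet{cinoc} denote by $\nabla_\theta\cJ_M$ and $\mathcal D_\theta\cJ_\infty$, and the CINOC theorem asserts that $g_M\to g_\infty$. We reserve the symbol $\nabla_\theta\cJ_M$ for the exact derivative of the tracking cost
\[
\cJ_M(\theta)=\int_0^T\|z_M-\zr\|^2\,dt .
\]
It differs from $g_M$ in general, because \eqref{eq:adjoint} has no term for the dependence of $\cG_\theta$ on $z$.

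\section{Methodology}

\noindent\textbf{A Trial Solution.}
We substitute $z_\infty$ into the $M$-agent equation \eqref{eq:state}. The forcing is then wrong by the residual $\cB_M(z_\infty)-\cB_\infty(z_\infty)$, which does not involve the unknown $z_M$.

\smallskip\noindent\textbf{One Test Function.}
This residual and its analogue for $\nabla_\theta\cB_M$ are integrals against $\mu_{M,t}-\mu_{\infty,t}$. We measure them together by setting
\begin{align}
\varphi(z,y)&=b(\cdot,y)\,\big(\cG_\theta(z,y),\nabla_\theta\cG_\theta(z,y)\big)\in H^{1+k},\nonumber\\
\eps_M&=\int_0^T\Big\|\int_\Omega\varphi(z_\infty(t),y)\,d(\mu_{M,t}-\mu_{\infty,t})(y)\Big\|\,dt .\label{eq:eps}
\end{align}
Thus $\eps_M$ is the error made by using the agents as quadrature nodes along the limiting trajectory.

\section{Theoretical Analysis}

We state the results informally here. Appendix~\ref{app:prelim} proves the two lemmas that we need, and Appendix~\ref{app:proofs} gives the formal statements with complete proofs.

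\subsection{Gradient Consistency by Contraction}

\begin{theorem}[Gradient Consistency (Informal)]
For a bounded Lipschitz policy, $|g_M-g_\infty|\le C\eps_M$. If the empirical measures converge, then $\eps_M\to0$. (See Theorem~\ref{thm:main}.)
\end{theorem}

\begin{proof}[Proof sketch]
\textbf{Error Bound}: The Picard maps contract uniformly in $M$, so $z_M-z_\infty=O(\eps_M)$. The two factors in \eqref{eq:grad} are Lipschitz functions of the state and inherit this bound.

\textbf{Limit}: The test function in \eqref{eq:eps} is bounded, continuous in $y$, and independent of $M$.
\end{proof}

\noindent\textbf{Significance}: Consistency does not come from the smoothing of the PDE. The bound also turns any quadrature estimate for the agents into an estimate for the gradient (Corollary~\ref{cor:rate}).

\subsection{Closed-Loop Gradients}

Backpropagation through a solver differentiates the feedback as well, so we also treat the exact derivative.

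\begin{theorem}[Closed-Loop Consistency (Informal)]
If the policy is also continuously differentiable, then $\nabla_\theta\cJ_M\to\nabla_\theta\cJ_\infty$. (See Theorem~\ref{thm:closed}.)
\end{theorem}

\begin{proof}[Proof sketch]
We use two more trial solutions. The linearized state nearly solves the equation with a perturbed parameter, which gives differentiability. The mean-field sensitivity nearly solves the $M$-agent linearized equation, which gives convergence.
\end{proof}

\section{Examples and Discussion}

Both examples use the Dirichlet heat equation on the unit interval, static agents, and Lebesgue measure as $\mu_\infty$. Put $\phi(x)=\sqrt2\sin\pi x$, so that $S(t)\phi=e^{-\pi^2t}\phi$. Take $z_0=0$ and $\zr=-\phi$, and evaluate gradients at $\theta=0\in\mathbb R$. Define
\[
w_a(t)=\int_0^te^{(a-\pi^2)s}\,ds,\qquad I(a)=2\int_0^Tw_a(t)\,dt .
\]
Then $w_a\phi=K[(1+aw_a)\phi]$, and $I$ is positive and strictly increasing.

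The CINOC theorem assumes $L_{\cG}L_bC_T<1$. Here $L_{\cG}$ is the Lipschitz constant of the policy in $z$, $L_b$ bounds $\|b\|_{L^2(\Omega\times\Omega)}$, and $C_T=\int_0^T\|S(t)\|\,dt\le\pi^{-2}$. Both examples satisfy this condition.

\subsection{The Kernel Bound Cannot Be Dropped}
\label{sec:kernel}

\noindent\textbf{Setup.}
Let $\Omega=(0,1)$, $b(\cdot,y)=y^{-1/4}\phi$, and $\cG_\theta=\sin\theta$, so that $L_{\cG}=0$. The kernel is square integrable, and $y\mapsto b(\cdot,y)$ is continuous but unbounded. Put $\xi_1=(M+1)^{-8}$ and $\xi_i=i/(M+1)$ for $2\le i\le M$. Then $\mu_M\to\mu_\infty$ weakly.

\smallskip\noindent\textbf{Evaluation.}
At $\theta=0$ we have $z_M=0$ and $p_M(t)=2w_0(T-t)\phi$, so $g_M=I(0)\int y^{-1/4}\,d\mu_M$. Hence $g_M\ge MI(0)\to\infty$, while $g_\infty=\frac43I(0)$.

\subsection{The Exact Derivative Needs More Regularity}
\label{sec:exact}

\noindent\textbf{Setup.}
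Let $\Omega=[0,1]$ and $b(\cdot,y)=\phi$. Choose a closed nowhere dense set $E\subset\Omega$ of measure $\frac12$, and put
\[
c(r,y)=\operatorname{sign}(r)\min\{|r|,\operatorname{dist}(y,E)\},\qquad
\cG_\theta(z,y)=\sin\theta+c(\langle z,\phi\rangle,y).
\]
Pick $\xi_i\in(\frac{i-1}M,\frac iM)\setminus E$. All hypotheses of the CINOC theorem hold, with $L_{\cG}=L_b=1$.

\smallskip\noindent\textbf{Evaluation.}
Fix $M\le\infty$. By dominated convergence, $\int c(r,y)\,d\mu_M(y)=a_Mr+o(r)$ as $r\to0$, where $a_M=\mu_M(\Omega\setminus E)$. The trial solution $\theta w_{a_M}\phi$ therefore has residual $o(\theta)$, and Lemma~\ref{lem:stab} gives $z_M=\theta w_{a_M}\phi+o(\theta)$ uniformly in $t$. Thus $\cJ_M'(0)=I(a_M)$, that is,
\[
\cJ_M'(0)=I(1)\quad(M<\infty),\qquad \cJ_\infty'(0)=I(\tfrac12).
\]
The exact derivatives all exist, but $\cJ_M'(0)\not\to\cJ_\infty'(0)$. In contrast, $g_M=g_\infty=I(0)$. Under its own hypotheses, the CINOC theorem must therefore be read as a statement about \eqref{eq:grad}, which is the quantity that its original proof treats.

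\section{Conclusion}

Mean-field gradient consistency follows from the estimate that makes the state equation well posed. This route is shorter than the compactness argument, assumes less, and bounds the error.

Like the CINOC theorem, our results concern linear intrinsic dynamics, normalized forcing, the tracking cost, and prescribed agent paths. The constants may grow exponentially with $T$. We do not address the self-normalization conjecture of \citet{cinoc}.

\section*{Impact Statement}

This work simplifies a mathematical proof. We foresee no direct societal effect.

\appendix

\section{Mathematical Preliminaries}
\label{app:prelim}

\subsection{Stability of Mild Solutions}

\begin{lemma}
\label{lem:stab}
Let $F:[0,T]\times H\to H$ be measurable in $t$ and $L$-Lipschitz in its second argument, with $L>0$ and $F(\cdot,0)$ integrable. Write $F(x)$ for $t\mapsto F(t,x(t))$. For each $x_0\in H$, the equation $x=S(\cdot)x_0+KF(x)$ has a unique solution $x\in C([0,T];H)$. Every trial solution $\tilde x=S(\cdot)x_0+Kf$ with $f\in L^1(0,T;H)$ satisfies
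\[
\|x-\tilde x\|_{\sup}\le\Lambda\,\|F(\tilde x)-f\|_1,\qquad\Lambda=2\kappa e^{2\kappa LT}.
\]
\end{lemma}

\begin{proof}
Give $C([0,T];H)$ the equivalent norm $\|u\|_*=\sup_te^{-2\kappa Lt}\|u(t)\|$. The map $\Phi u=S(\cdot)x_0+KF(u)$ satisfies
\[
\|\Phi u-\Phi v\|_*\le\|u-v\|_*\,\sup_t\int_0^t\kappa L\,e^{-2\kappa L(t-s)}\,ds\le\tfrac12\|u-v\|_*,
\]
so it has a unique fixed point $x$. The estimate follows from
\[
\|x-\tilde x\|_*\le\|\Phi x-\Phi\tilde x\|_*+\|\Phi\tilde x-\tilde x\|_*\le\tfrac12\|x-\tilde x\|_*+\kappa\|F(\tilde x)-f\|_1.\qedhere
\]
\end{proof}

\subsection{Vector-Valued Test Functions}

Probability measures on a metric space converge \emph{weakly} if the integrals of every bounded continuous real function converge. On $\Omega$ this is the same as weak-$*$ convergence to a probability measure, which is the notion used by \citet[Appendix~A.2]{cinoc}. Their proof also needs the next fact, which it takes from the portmanteau theorem.

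\begin{lemma}
\label{lem:weak}
Let $\nu_M\to\nu$ weakly on a metric space, and let $\psi$ be a bounded continuous map from that space to a separable Hilbert space. Then $\int\psi\,d\nu_M\to\int\psi\,d\nu$ in norm.
\end{lemma}

\begin{proof}
Let $P_n$ project onto the first $n$ vectors of an orthonormal basis, and put $r_n=\|\psi-P_n\psi\|$. The function $r_n$ and the $n$ coordinates of $P_n\psi$ are bounded and continuous, so
\[
\Big\|\int\psi\,d(\nu_M-\nu)\Big\|\le\Big\|\int P_n\psi\,d(\nu_M-\nu)\Big\|+\int r_n\,d(\nu_M+\nu)\xrightarrow[M\to\infty]{}2\int r_n\,d\nu .
\]
The last integral tends to $0$ as $n\to\infty$ by dominated convergence.
\end{proof}

\section{Full Theoretical Proofs}
\label{app:proofs}

\subsection{Gradient Consistency by Contraction}

\begin{theorem}[Gradient Consistency]
\label{thm:main}
In the setting of Section~\ref{sec:setup}, consider the following hypotheses.
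\begin{enumerate}
\item[\textbf{(H1)}] \textbf{Measures:} $\mu_{M,t}\to\mu_{\infty,t}$ weakly for almost every $t$.
\item[\textbf{(H2)}] \textbf{Policy:} $\cG_\theta$ and $\nabla_\theta\cG_\theta$ are bounded, Lipschitz in $z$ uniformly in $y$, and continuous in $y$ for each $z$.
\item[\textbf{(H3)}] \textbf{Kernel:} $y\mapsto b(\cdot,y)$ is a bounded continuous map from $\Omega$ to $H$.
\end{enumerate}
Under (H2) and (H3), equation \eqref{eq:state} has a unique solution in $C([0,T];H)$ for each $M\le\infty$, and
\[
|g_M-g_\infty|\le C\eps_M,
\]
with $C$ independent of $M$ and of the agents' paths. If (H1) also holds, then $\eps_M\to0$, and so $g_M\to g_\infty$.
\end{theorem}

\begin{proof}
By (H2) and (H3), $\varphi$ is continuous in $y$, and for some $L>0$ it is bounded by $L$ and $L$-Lipschitz in $z$. At each time, $\cB_M$ and $\nabla_\theta\cB_M$ are averages of components of $\varphi$, so they too are bounded by $L$ and $L$-Lipschitz.

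\smallskip\noindent\textbf{Step 1: Error Bound.}
Lemma~\ref{lem:stab} with $F=\cB_M$ gives existence and uniqueness of $z_M$ for every $M\le\infty$. With the trial solution $z_\infty$ it gives
\[
\|z_M-z_\infty\|_{\sup}\le\Lambda\|\cB_M(z_\infty)-\cB_\infty(z_\infty)\|_1\le\Lambda\eps_M .
\]
Hence $\|p_M-p_\infty\|_{\sup}\le2\kappa T\Lambda\eps_M$ by \eqref{eq:adjoint}. Adding and subtracting $\nabla_\theta\cB_M(z_\infty)$ gives $\|q_M-q_\infty\|_1\le(LT\Lambda+1)\eps_M$. Therefore
\begin{align*}
|g_M-g_\infty|&\le\|p_M-p_\infty\|_{\sup}\|q_M\|_1+\|p_\infty\|_{\sup}\|q_M-q_\infty\|_1\\
&\le\big(2\kappa LT^2\Lambda+(LT\Lambda+1)\|p_\infty\|_{\sup}\big)\,\eps_M .
\end{align*}

\noindent\textbf{Step 2: Limit.}
The integrand of the time integral in \eqref{eq:eps} is at most $2L$. By (H1) and Lemma~\ref{lem:weak}, it tends to $0$ for almost every $t$. Dominated convergence gives $\eps_M\to0$.
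\end{proof}

\begin{remark}[Comparison of Hypotheses]
Hypothesis (H2) is that of the CINOC theorem. Hypothesis (H1) drops its requirement of a bounded limiting density, and the condition $L_{\cG}L_bC_T<1$ is not assumed. The original (H3) asks that $b\in L^2(\Omega\times\Omega)$ and that $y\mapsto b(\cdot,y)$ be continuous. This implies our (H3) when $\Omega$ is closed, as every domain in the experiments of \citet{cinoc} is. For open $\Omega$, boundedness has to be understood as part of the hypothesis: Steps~1 and~2 of the original proof use it, and Section~\ref{sec:kernel} shows that the conclusion is false without it.
\end{remark}

\begin{corollary}[Independent Agents]
\label{cor:rate}
Assume (H2) and (H3). Let the paths be jointly measurable random processes such that, for almost every $t$, the positions $\xi_1(t),\dots,\xi_M(t)$ are independent with law $\mu_{\infty,t}$. Then $\mathbb E|g_M-g_\infty|\le CLT/\sqrt M$.
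\end{corollary}

\begin{proof}
Since $z_\infty$ is deterministic, the inner integral in \eqref{eq:eps} is an average of $M$ independent centered vectors in a Hilbert space, each with second moment at most $L^2$. Its second moment is at most $L^2/M$, so $\mathbb E\eps_M\le LT/\sqrt M$.
\end{proof}

\subsection{Closed-Loop Gradients}
\label{app:closed}

\begin{theorem}[Closed-Loop Consistency]
\label{thm:closed}
Assume (H1)--(H3) and the following.
\begin{enumerate}
\item[\textbf{(H4)}] \textbf{Differentiability:} (H2) holds with the same constants for all parameters near $\theta$. For all $z$ and $y$, the map $(\theta',z')\mapsto\cG_{\theta'}(z',y)$ is Fr\'echet differentiable at $(\theta,z)$. The map $\nabla_z\cG_\theta:H\times\Omega\to H$ is continuous.
\end{enumerate}
Then $\cJ_M$ is differentiable at $\theta$ for each $M\le\infty$, and $\nabla_\theta\cJ_M\to\nabla_\theta\cJ_\infty$.
\end{theorem}

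\begin{proof}
Choose $L$ as before, valid for all parameters near $\theta$. The operators
\[
R_M(t)v=\int_\Omega b(\cdot,y)\,\langle\nabla_z\cG_\theta(z_M(t),y),v\rangle\,d\mu_{M,t}(y)
\]
on $H$ have norm at most $L$. For $h\in\mathbb R^k$, Lemma~\ref{lem:stab} gives a unique solution of
\begin{equation}
w_M^h=K\big(R_Mw_M^h+q_M\cdot h\big).\label{eq:sens}
\end{equation}
By uniqueness it is linear in $h$, so $\|w_M^h\|_{\sup}=O(|h|)$.

\smallskip\noindent\textbf{Step 1: Differentiability.}
Fix $M\le\infty$. Apply Lemma~\ref{lem:stab} to the state equation with parameter $\theta+h$ and the trial solution $z_M+w_M^h$. The residual has $L^1$ norm at most $\sup_y\|b(\cdot,y)\|$ times
\[
\int_0^T\!\!\int_\Omega\big|\cG_{\theta+h}(z_M+w_M^h,y)-\cG_\theta-\nabla_\theta\cG_\theta\cdot h-\langle\nabla_z\cG_\theta,w_M^h\rangle\big|\,d\mu_{M,t}(y)\,dt,
\]
where the omitted arguments are $(z_M(t),y)$. By (H4), the integrand is $O(|h|)$ uniformly and $o(|h|)$ at each $(t,y)$. By dominated convergence the integral is $o(|h|)$. Thus the state at $\theta+h$ is $z_M+w_M^h+o(|h|)$ uniformly in $t$, and $\cJ_M$ is differentiable at $\theta$ with
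\begin{equation}
\nabla_\theta\cJ_M\cdot h=2\int_0^T\langle z_M-\zr,w_M^h\rangle\,dt.\label{eq:exact}
\end{equation}

\noindent\textbf{Step 2: Convergence.}
Fix $h$. Lemma~\ref{lem:stab}, applied to \eqref{eq:sens} with the trial solution $w_\infty^h$, gives
\[
\|w_M^h-w_\infty^h\|_{\sup}\le\Lambda\|(R_M-R_\infty)w_\infty^h\|_1+\Lambda|h|\,\|q_M-q_\infty\|_1 .
\]
The proof of Theorem~\ref{thm:main} shows that the last term tends to $0$ and that $z_M\to z_\infty$ uniformly. For almost every $t$, it follows that $\delta_{z_M(t)}\otimes\mu_{M,t}\to\delta_{z_\infty(t)}\otimes\mu_{\infty,t}$ weakly on $H\times\Omega$. Indeed, the integrals of bounded uniformly continuous functions converge by (H1), and such functions suffice for weak convergence \citep[Theorem~2.1]{billingsley}. Lemma~\ref{lem:weak}, with
\[
\psi(z,y)=b(\cdot,y)\,\langle\nabla_z\cG_\theta(z,y),w_\infty^h(t)\rangle,
\]
now gives $(R_M(t)-R_\infty(t))w_\infty^h(t)\to0$. These vectors have norm at most $2L\|w_\infty^h\|_{\sup}$, so they also tend to $0$ in $L^1(0,T;H)$. Hence $w_M^h\to w_\infty^h$ uniformly, and we may pass to the limit in \eqref{eq:exact}.
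\end{proof}

\begin{remark}[Adjoint Form]
The exact derivative is given by \eqref{eq:grad} with $p_M$ replaced by the solution of
\[
\bar p_M=K^*\big(2(z_M-\zr)+R_M^*\bar p_M\big).
\]
This solution exists by Lemma~\ref{lem:stab}, applied to the adjoint semigroup in reversed time. By \eqref{eq:sens} and Fubini's theorem,
\[
\int_0^T\langle\bar p_M,R_Mw_M^h+q_M\cdot h\rangle\,dt=\int_0^T\langle2(z_M-\zr)+R_M^*\bar p_M,w_M^h\rangle\,dt .
\]
The terms containing $R_M$ cancel, and \eqref{eq:exact} gives $\nabla_\theta\cJ_M=\int_0^T\langle\bar p_M,q_M\rangle\,dt$.
\end{remark}

\end{document}
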